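# Analysis of Accuracy-Based Fitness in XCS Under Random Rewards and Fitness Sharing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The XCS classifier system relies on better rules receiving higher fitness. Sugawara and Nakata established this principle for a simplified model, in which the prediction error is replaced by its mean, fitness sharing is switched off, and the learning rate takes a prescribed value. This paper analyzes the actual random updates. With absolute accuracy, we prove that the limiting expected fitness is strictly increasing in rule quality for every learning rate. We also determine the cost of a reliable comparison. With the best learning rate, ordering two inaccurate rules with a small accuracy gap $\Delta$ and a small failure probability $\delta$ takes $\Theta(\Delta^{-2}\ln(1/\Delta)\ln(1/\delta))$ updates, and we identify the leading constant. We then restore fitness sharing and let the surrounding population change arbitrarily. The pairwise principle now fails in general, and a fractional covering problem gives the exact threshold at which a rule must be outranked by one of its competitors.

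**INDEX TERMS** Accuracy-based fitness, fitness sharing, learning classifier system, sample complexity.

## I. INTRODUCTION

Learning classifier systems [1] solve a problem by evolving a population of condition-action rules. In XCS [2], [3], each rule estimates its reward and the error of that estimate, and the error is converted into a fitness. The genetic algorithm (GA) selects parents by this fitness. Its progress therefore depends on whether values learned from finitely many random rewards put the rules in the correct order.

Earlier work on this question falls into three groups; see [4] for a wider survey.

- **Estimating the error.** The dependence of the limiting error on classification accuracy is used in [5], and the learning rate for imbalanced rewards is studied in [6]. The learning optimality theory of Nakata and Browne [7] derives parameter settings from averaged update equations.
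- **Ordering by fitness.** Building on [7], Sugawara and Nakata [8] showed that a better rule obtains a higher fitness after finitely many updates. To our knowledge, this is the strongest previous result on the question. It uses the averaged error and the absolute accuracy, and its update threshold is found numerically.
- **Sharing the fitness.** Lanzi [9] pointed out that relative accuracy can give a high fitness to an inaccurate rule that lacks competitors. Kovacs [10] studied fit overgeneral rules, and Ioannides et al. [11] reported difficulties with overlapping rules.

We strengthen the result of [8] in three ways. First, we remove the averaging and the restrictions on the learning rate and the initial fitness (Theorems 2–4). Second, we determine the necessary number of updates through matching upper and lower bounds (Theorems 2 and 7). Third, we treat the relative accuracy of standard XCS, which [8] left for future work (Theorems 5 and 6).

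The main new tools are two exact representations of the prediction error. One expresses it through the absolute value of a biased random walk. The Markov property of that absolute value is classical [12], and the related monotonicity of exit times in the bias is due to Peköz and Righter; see Geng and Markowsky [13]. We also use standard concentration and change-of-measure arguments [14], a Gaussian limit of the kind familiar in stochastic approximation [15], and the duality argument behind domination by mixed strategies [16].

Section II recalls XCS and the existing theorem. Section III proves the ordering guarantees, Section IV proves that their cost is optimal, and Section V concludes.

## II. XCS AND EXISTING FITNESS THEORY

### A. XCS FRAMEWORK

#### 1) RULE FORMAT

A rule has a condition in $\{0,1,\#\}^d$, an action, and a numerosity $num$. Its *niche* is the set of inputs it matches. The total numerosity of the population is at most $N$.

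Rewards are scaled to be $1$ for a correct classification and $0$ otherwise. After $n$ updates, a rule has prediction $p_n$, error $\epsilon_n$, and fitness $F_n$. The initial values are written $p_I,\epsilon_I,F_I$, so $\epsilon_0$ always denotes the error tolerance.

#### 2) MECHANISM

In each trial, the matching rules that advocate the executed action form the action set $\mathcal A$ and are updated. Let $\beta\in(0,1)$ be the learning rate and $q=1-\beta$. If $r_n$ is the $n$th reward of a rule, then

$$p_n=qp_{n-1}+\beta r_n,\qquad \epsilon_n=q\epsilon_{n-1}+\beta|r_n-p_{n-1}|.\tag{1}$$

For $\alpha\in(0,1)$, $\nu>0$, and $\epsilon_0\in(0,1/2)$, the absolute accuracy is

$$\kappa_n=\kappa(\epsilon_n),\qquad \kappa(x)=\begin{cases}1,&x<\epsilon_0,\\ \alpha(x/\epsilon_0)^{-\nu},&x\ge\epsilon_0.\end{cases}\tag{2}$$

Standard XCS updates the fitness with the relative accuracy $\kappa'_n$:

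$$F_n=qF_{n-1}+\beta\kappa_n',\qquad \kappa_n'=\frac{num\cdot\kappa_n}{S},\qquad S=\sum_{cl\in\mathcal A}cl.num\cdot cl.\kappa.\tag{3}$$

The variant studied in [8] uses

$$F_n=qF_{n-1}+\beta\kappa_n.\tag{4}$$

### B. EXISTING FITNESS THEORY

Let $\phi$ be the classification accuracy of a rule. Replacing $(r,p)$ by $(1-r,1-p)$ does not change the error. The quality of a rule is thus $\max\{\phi,1-\phi\}$, and under (4) it suffices to consider $\phi\ge1/2$. A rule is *accurate* if $\phi\in\{0,1\}$.

Taking expectations in (1) gives a deterministic sequence of errors with limit

$$\epsilon_\infty(\phi)=2\phi(1-\phi).$$

From this sequence, [7] derives values of $\beta$ and $\epsilon_0$ for a given upper bound $\phi'_{\max}$ on the quality of inaccurate rules.

**Theorem 1 ([8, Theorems 2 and 3]):** Replace $\epsilon_n$ by its mean, use (4), take $F_I\in[\kappa(1),1]$, and set $\beta,\epsilon_0$ as in [7]. For $\phi_1>\phi_2$ in $[1/2,\phi'_{\max}]\cup\{1\}$, there is a finite $\theta_F$ such that

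$$\min F_{n_1}(\phi_1)>\max F_{n_2}(\phi_2)\qquad(n_1,n_2\ge\theta_F),$$

where the extrema range over the initial values.

Our proofs do not use this theorem.

## III. ANALYSIS

### A. PREPARATION

#### 1) ASSUMPTIONS

1. Inputs are independent and identically distributed, and each input determines its class. Actions are drawn independently with fixed probabilities, as in exploration trials.
2. The initial values $p_I,\epsilon_I,F_I$ are arbitrary numbers in $[0,1]$.

The successive rewards of a rule are then independent Bernoulli$(\phi)$ variables, and they are independent of the times at which that rule is updated. Different rules may have dependent rewards. Theorems 5 and 6 concern (3), and the other theorems concern (4).

#### 2) BASIC INSIGHT

Extend the rewards of a rule independently to all integer indices, and define the stationary processes

$$\tilde p_n=\beta\sum_{j\ge0}q^jr_{n-j},\qquad \tilde\epsilon_n=\beta\sum_{j\ge0}q^j|r_{n-j}-\tilde p_{n-j-1}|.$$

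They take values in $[0,1]$ and satisfy (1). Put

$$d_n=q^n+n\beta q^{n-1},\qquad \ell(\eta)=\min\{n:d_n<\eta\}\quad(0<\eta<1).$$

The sequence $d_n$ is nonincreasing, with $d_0=d_1=1$ and $d_n\le2e^{-(n-1)\beta/2}$. Hence

$$2\le\ell(\eta)\le2+(2/\beta)\ln(2/\eta).\tag{5}$$

For fixed $n$, let $T_k=\sum_{i=0}^{k-1}(2r_{n-i}-1)$ be the random walk that reads the rewards backward. Define also the probability weights

$$\omega_0=\frac1{1+q},\qquad \omega_j=\frac{\beta q^j}{1+q}\quad(j\ge1).$$

**Lemma 1:** For every reward sequence and all initial values,

$$|\epsilon_n-\tilde\epsilon_n|\le d_n,\tag{6}$$

$$\tilde\epsilon_n=\frac{\beta^3}{4}\sum_{k\ge2}q^{k-2}(k^2-T_k^2),\tag{7}$$

$$\tilde\epsilon_n=(1+q^{-1})\sum_{j\ge0}\omega_j\,\tilde p_{n-j}(1-\tilde p_{n-j}).\tag{8}$$

If $n\ge2$ and $r_n\ne r_{n-1}$, then

$$\epsilon_n=q^2\epsilon_{n-2}+\beta.\tag{9}$$

**Proof:** We have $|p_k-\tilde p_k|\le q^k$. Thus $|\epsilon_n-\tilde\epsilon_n|\le q^n+\beta\sum_{k=1}^nq^{n-k}q^{k-1}=d_n$.

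The number of unequal pairs among the last $k$ rewards is $D_k=(k^2-T_k^2)/4$. Since rewards are binary, $|r_k-\tilde p_{k-1}|=\beta\sum_{j\ge1}q^{j-1}\mathbf 1\{r_k\ne r_{k-j}\}$. Therefore

$$\tilde\epsilon_n=\beta^2\sum_{0\le i<j}q^{j-1}\mathbf 1\{r_{n-i}\ne r_{n-j}\}=\beta^2\sum_{j\ge1}q^{j-1}(D_{j+1}-D_j).$$

Summation by parts with $D_1=0$ gives (7).

Let $v_n=\tilde p_n(1-\tilde p_n)$. Multiplying the updates of $\tilde p_n$ and $1-\tilde p_n$ gives $v_n=q^2v_{n-1}+q\beta|r_n-\tilde p_{n-1}|$. Hence

$$\tilde\epsilon_n-v_n/q=q(\tilde\epsilon_{n-1}-v_{n-1}/q)+\beta v_{n-1},$$

and iteration gives (8).

Finally, if $(r_{n-1},r_n)=(1,0)$, then

$$q|r_{n-1}-p_{n-2}|+|r_n-p_{n-1}|=q(1-p_{n-2})+qp_{n-2}+\beta=1.$$

The other case is symmetric. Applying (1) twice gives (9). $\square$

To measure fluctuations around a value $\phi$, put $\xi_k=\tilde p_k-\phi$ and

$$V_n=\sum_{j\ge0}\omega_j\xi_{n-j}^2,\qquad W_n=\beta\sum_{i\ge0}q^iV_{n-i}=\sum_{j\ge0}\omega_j'\xi_{n-j}^2,$$

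where $\omega'_j=\beta q^j(1+j\beta)/(1+q)$ are again probability weights.

**Lemma 2:** For a rule with accuracy $\phi$, each $Y\in\{V_n,W_n\}$ satisfies $\mathbb EY\le\beta/4$ and $\Pr[Y>x^2]\le\sqrt2\,e^{-x^2/\beta}$.

**Proof:** The squared weights in $\tilde p_k$ sum to at most $\beta$. Thus $\mathbb E\xi_k^2\le\beta/4$, and Hoeffding's lemma gives $\mathbb Ee^{s\xi_k}\le e^{s^2\beta/8}$. For an independent standard normal variable $g$,

$$\mathbb Ee^{\xi_k^2/\beta}=\mathbb Ee^{\sqrt{2/\beta}\,g\xi_k}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

By convexity, $\mathbb Ee^{Y/\beta}\le\sqrt2$. Markov's inequality finishes the proof. $\square$

#### 3) GOAL

For $\phi_1>\phi_2\ge1/2$, write $\Delta=\phi_1-\phi_2$ and

$$P_{n_1,n_2}=\Pr[F_{n_1}(\phi_1)\le F_{n_2}(\phi_2)].$$

A guarantee with certainty is impossible, because the two rules may receive identical rewards. We therefore define $\theta_F(\delta,\beta)$ as the least $\theta$ such that $P_{n_1,n_2}\le\delta$ for all $n_1,n_2\ge\theta$ and all initial values. It is infinite if no such $\theta$ exists.

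In this definition the two reward sequences are independent, as they are for disjoint niches. The bounds on $P_{n_1,n_2}$ in Theorems 2 and 4 hold under any dependence.

### B. DERIVATION

#### 1) ACCURATE RULES AGAINST INACCURATE RULES

Let $j_0=\min\{j:q^j<\beta(1-\alpha)\}$ and $s=\ell(\epsilon_0)+j_0-2$, so that $s\ge1$.

**Theorem 2:** Let $\phi_1=1$, $\phi_2=\phi\in[1/2,1)$, and $\epsilon_0\le\beta$. For all initial values and all $n_1,n_2\ge n$, we have $P_{n_1,n_2}\le\phi^{n-s}$. Moreover, for $0<\delta<1$,

$$\left\lceil\frac{\ln\delta}{\ln\phi}\right\rceil\le\theta_F(\delta,\beta)\le\left\lceil\frac{\ln\delta}{\ln\phi}\right\rceil+s.$$

**Proof:** We may assume $n>s$. Write $\ell=\ell(\epsilon_0)$. The accurate rule has $\tilde\epsilon_k=0$, so (6) gives $\kappa_k=1$ for $k\ge\ell$. Hence

$$1-F_{n_1}(1)\le q^{n-\ell+1}.\tag{10}$$

Suppose that the last $n-s+1$ rewards of the other rule are not all equal. By (9), it has $\epsilon_{n_2-i}\ge\beta\ge\epsilon_0$, and hence $\kappa_{n_2-i}\le\alpha$, for some $0\le i\le n-s-1$. Then

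$$1-F_{n_2}(\phi)\ge\beta(1-\alpha)q^{n-s-1}>q^{n-\ell+1},$$

and the order is correct. The excluded event has probability $\phi^{n-s+1}+(1-\phi)^{n-s+1}\le\phi^{n-s}$.

For the lower bound, give both rules the same initial values. With probability $\phi^n$, their first $n$ rewards coincide and their fitness values are equal. $\square$

The condition $\epsilon_0\le\beta$ holds in all three settings tabulated in [8]. The next theorem covers accurate rules without this condition.

#### 2) ORDER AMONG INACCURATE RULES

Define $F_\infty(\phi)=\mathbb E\kappa(\tilde\epsilon_n)$, which does not depend on $n$.

**Lemma 3:** The function $F_\infty$ is strictly increasing on $[1/2,1]$.

**Proof:** For $\phi<1$, write $\phi=e^h/(2\cosh h)$ with $h\ge0$. Consider a path of $|T|$ of length $k\ge1$ that ends at $x$ and leaves zero $a$ times. It arises from $2^a$ paths of $T$, paired by reflection, so its probability is

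$$2^a(2\cosh h)^{-k}\cosh(hx).$$

It follows that $|T_k|$ is a Markov chain. It moves up from zero with probability one, and from $x\ge1$ with probability

$$u_\phi(x)=\frac{\cosh(h(x+1))}{2\cosh h\cosh(hx)}=\frac{1+\tanh h\tanh(hx)}2.$$

With $u_1(x)=1$, this is strictly increasing in $\phi\in[1/2,1]$.

Couple the chains for $\phi_1>\phi_2$ using common independent uniform variables $U_k$. A chain moves up at step $k$ if $U_k$ is at most its upward probability. The two chains have the same parity. If they coincide, the next step preserves their order by the monotonicity of $u_\phi$. Otherwise they differ by at least two and cannot cross in one step. The first chain thus stays at or above the second, and (7) gives $\tilde\epsilon^{(1)}\le\tilde\epsilon^{(2)}$.

For strictness, fix an even $J$ and consider the event that

$$u_{\phi_2}(1)<U_2\le u_{\phi_1}(1),\qquad U_k>u_{\phi_2}(1)\quad(k=4,6,\dots,J).$$

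It has positive probability. On this event the chains differ at step two, so $\tilde\epsilon^{(1)}<\tilde\epsilon^{(2)}$, and the second chain stays in $\{0,1\}$ up to step $J$. Since

$$\frac{\beta^3}4\sum_{k\ge2}q^{k-2}(k^2-1)>\frac{\beta^3}4\sum_{k\ge2}q^{k-2}k(k-1)=\frac12,$$

a large $J$ ensures $\tilde\epsilon^{(2)}>\epsilon_0$. Then $\kappa(\tilde\epsilon^{(1)})>\kappa(\tilde\epsilon^{(2)})$ on this event, while the weak inequality always holds. $\square$

The next lemma deals with the jump of $\kappa$.

**Lemma 4:** For every $\phi$, we have $\Pr[\tilde\epsilon_n=\epsilon_0]=0$.

**Proof:** This is clear for accurate rules, so let $0<\phi<1$. Let $\pi$ be the law of $(\tilde p_n,\tilde\epsilon_n)$. The maps

$$A_r(p,\epsilon)=\bigl(qp+\beta r,\ q\epsilon+\beta(r+p-2rp)\bigr),\qquad r\in\{0,1\},$$

are affine bijections of the plane, and $\pi(B)=\phi\,\pi(A_1^{-1}B)+(1-\phi)\,\pi(A_0^{-1}B)$.

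Consider a family of lines that is closed under both inverse maps and has pairwise $\pi$-null intersections. If some member has positive mass, the members of maximal mass form a nonempty finite set. By the identity for $\pi$, this set is closed under both inverse maps.

For vertical lines $p=a$, the inverse maps send $a$ to $a/q$ and to $(a-\beta)/q$. Finite orbits would force both $a=0$ and $a=1$. Thus vertical lines, and in particular points, have mass zero.

The argument therefore also applies to nonvertical lines. The map $A_0^{-1}$ lowers the slope of such a line by $\beta/q$, so it has no finite orbit. Hence every line has mass zero, including $\epsilon=\epsilon_0$. $\square$

**Theorem 3:** Let $\beta,\alpha,\nu,\epsilon_0$ be arbitrary, and let $1/2\le\phi_2<\phi_1\le1$. There is a finite $\theta$ such that

$$\inf\mathbb EF_{n_1}(\phi_1)>\sup\mathbb EF_{n_2}(\phi_2)\qquad(n_1,n_2\ge\theta),$$

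where the extrema range over all initial values. In addition, $n^{-1}\sum_{k=1}^nF_k(\phi)\to F_\infty(\phi)$ almost surely. Thus, almost surely, the time-averaged fitness values are correctly ordered after finitely many updates.

**Proof:** Put $g_d(x)=\kappa(x-d)-\kappa(x+d)$. By (6), $|\kappa_k-\kappa(\tilde\epsilon_k)|\le g_{d_k}(\tilde\epsilon_k)$. Lemma 4 and dominated convergence give $\mathbb Eg_d(\tilde\epsilon_k)\to0$ as $d\downarrow0$. Hence, uniformly in the initial values,

$$|\mathbb EF_n(\phi)-F_\infty(\phi)|\le q^n+\beta\sum_{k=1}^nq^{n-k}\,\mathbb Eg_{d_k}(\tilde\epsilon_k)\longrightarrow0.$$

Lemma 3 gives the first assertion.

The ergodic theorem, applied to $\kappa(\tilde\epsilon_k)$ and to $g_d(\tilde\epsilon_k)$ for rational $d>0$, shows that the averages of $\kappa_k$ converge almost surely to $F_\infty(\phi)$. Summing (4) gives

$$\sum_{k=1}^nF_k=\sum_{k=1}^n\kappa_k+\frac q\beta(F_I-F_n),\tag{11}$$

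which proves the second assertion. $\square$

We next control the current fitness. Fix $1/2<\phi'_{\max}<\phi^+<1$ with $\epsilon_\infty(\phi^+)>\epsilon_0$. Here and in Section IV, positive constants depend only on these two numbers and on $\alpha,\nu,\epsilon_0$. The values of $c$ and $C$ may change between occurrences.

There are constants $L,\lambda>0$ such that

$$|\kappa(x)-\kappa(y)|\le L|x-y|\qquad(0\le x\le1,\ \epsilon_\infty(\phi^+)\le y\le1),$$

$$\kappa(x)-\kappa(y)\ge\lambda(y-x)\qquad(\epsilon_0\le x\le y\le1).$$

The first inequality holds because $y$ stays away from the jump. For $\beta\le1/2$ and $\phi\in[1/2,\phi^+]$, put

$$e(\phi)=(1+q^{-1})\phi(1-\phi),\qquad\bar\kappa(\phi)=\kappa(e(\phi)),\qquad\rho_n=(1+\beta n)^2e^{-\beta n}.$$

Then $e(\phi)\in[\epsilon_\infty(\phi^+),3/4]$.

**Lemma 5:** Let $\beta\le1/2$, $\phi\in[1/2,\phi^+]$, and $b=\phi-1/2$. For every reward sequence,

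$$|F_n-q^nF_I-(1-q^n)\bar\kappa(\phi)|\le3L(2b\sqrt{W_n}+W_n)+2L\rho_n.\tag{12}$$

The last term can be omitted if the prediction and error start at their stationary values.

There are also constants $c_1\le1$ and $C_1$ with the following property. Let $1/2\le\phi-\Gamma<\phi\le\phi^+$. Suppose that two rules have each been updated at least $C_1\beta^{-1}\ln(1/\Gamma)$ times, and that their current values of $W$, measured around $\phi$ and $\phi-\Gamma$ respectively, are at most $c_1^2\Gamma^2$. Then the first rule has the higher fitness.

**Proof:** By (8),

$$\tilde\epsilon_k-e(\phi)=-(1+q^{-1})\Bigl(2b\sum_{j\ge0}\omega_j\xi_{k-j}+V_k\Bigr).\tag{13}$$

Expand (4) and use $|\kappa_k-\bar\kappa(\phi)|\le L|\tilde\epsilon_k-e(\phi)|+L|\epsilon_k-\tilde\epsilon_k|$. By (13) and the Cauchy–Schwarz inequality, the first terms contribute at most $3L(2b\sqrt{W_n}+W_n)$. The second terms vanish for a stationary start. Otherwise they contribute at most

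$$L\beta\sum_{k=1}^nq^{n-k}d_k=L\beta q^{n-1}\sum_{k=1}^n(1+(k-1)\beta)\le2L\rho_n.$$

This proves (12).

For the comparison, $b\ge\Gamma$ gives

$$\bar\kappa(\phi)-\bar\kappa(\phi-\Gamma)\ge2\lambda\bigl(b^2-(b-\Gamma)^2\bigr)\ge2\lambda b\Gamma.$$

Take $c_1=\min\{1,\lambda/(18L)\}$. The $W$ terms in (12) for the two rules total at most $18Lc_1b\Gamma\le\lambda b\Gamma$. The remaining deviation of each fitness from its value of $\bar\kappa$ is at most $(1+2L)\rho_n\le Ce^{-\beta n/2}$. Since $\Gamma\le1/2$, a large $C_1$ makes the sum of these two deviations smaller than $\lambda\Gamma^2\le\lambda b\Gamma$. $\square$

**Theorem 4:** Let $1/2\le\phi_2<\phi_1\le\phi'_{\max}$. For every $\beta$, all initial values, and all $n_1,n_2\ge C_1\beta^{-1}\ln(1/\Delta)$,

$$P_{n_1,n_2}\le3\exp(-c_1^2\Delta^2/\beta).$$

**Proof:** For $\beta>1/2$, the bound exceeds one. Otherwise apply Lemma 5 with $\Gamma=\Delta$, and apply Lemma 2 to each rule. $\square$

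#### 3) ORDER UNDER RELATIVE ACCURACY

We now use the standard update (3). We compare a rule $cl_0$ with competitors $cl_1,\dots,cl_m$ that have the same action. These rules remain in the population with numerosities $num_j$. All other rules may be inserted, deleted, or replicated in any manner, subject only to the population bound $N\ge2$.

Let $\mu(x)$ be the probability that a trial has input $x$ and the given action, and discard inputs with $\mu(x)=0$. Let $X_j$ be the niche of $cl_j$, with $\mu_j=\mu(X_j)>0$. Its accuracy $\phi_j\in[0,1]$ is arbitrary, except that $\epsilon_\infty(\phi_j)\ne\epsilon_0$. Write $F^j$ for its fitness and $S_t$ for the denominator in (3) at trial $t$. Put

$$\kappa_j^*=\kappa(\epsilon_\infty(\phi_j)),\qquad w_j=num_j\,\kappa_j^*.$$

In this subsection, constants may depend on $\alpha,\nu,\epsilon_0$, the input distribution, and the compared rules. They do not depend on $\beta$, $N$, or the rest of the population.

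For positive costs $\gamma_0,\dots,\gamma_m$, the least cost of fractionally covering $X_0$ is

$$\tau=\min\Bigl\{\sum_{j=1}^m\gamma_jy_j:\ y_j\ge0,\ \sum_{j\ge1:\,x\in X_j}y_j\ge1\ \text{ for all }x\in X_0\Bigr\}.\tag{14}$$

We set $\tau=\infty$ if no cover exists.

Given $\eta\in(0,1/3)$, call update $k$ of $cl_j$ *good* if $|\kappa_k/\kappa_j^*-1|\le\eta$.

**Lemma 6:** For each $\eta$ there is a constant $\zeta\in(0,1/2]$ such that, if $\beta\le\zeta$, every update $k\ge\ell(\zeta)$ with $V_k\le\zeta^2$ is good.

**Proof:** The function $p(1-p)$ is $1$-Lipschitz on $[0,1]$. By (6) and (8),

$$|\epsilon_k-\epsilon_\infty(\phi_j)|\le d_k+3\sqrt{V_k}+\beta/2\le5\zeta.$$

The claim follows from the continuity of $\kappa$ at each $\epsilon_\infty(\phi_j)$. $\square$

We first compare the current fitness of a rule with that of its specializations.

**Theorem 5:** Suppose $X_j\subseteq X_0$ for all $j$, and take $\gamma_j=1/w_j$.

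(a) If $\tau<\gamma_0$, there are constants $c,C$ such that the following holds for $\beta\le c$ and $\theta=\lceil C\beta^{-1}\ln N\rceil$. At any trial, the probability that all compared rules have been updated at least $\theta$ times and yet $\max_{j\ge1}F^j\le F^0$ is at most $2(m+1)\theta e^{-c/\beta}$.

(b) Suppose $\tau>\gamma_0$ and each compared condition contains a $\#$. There is an $N$ such that, for any trial $t\ge\beta^{-2}$, the rest of the population can be prescribed so that $F^0>\max_{j\ge1}F^j$ at trial $t$, with probability tending to one as $\beta\to0$.

**Proof:** (a) Choose $\eta$ with $(1+2\eta)\tau<(1-\eta)\gamma_0$, and put $M=\lceil\beta^{-1}\ln(2N/(\eta w_0))\rceil$. By (5), we can choose $C$ so that $\theta\ge M+\ell(\zeta)$. Take $c=\zeta^2$.

The update count of each rule is independent of its own rewards. By Lemmas 2 and 6 and a union bound, we may therefore assume that the last $M$ updates of every compared rule are good, at the cost of the stated probability.

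Let $t(j,i)$ be the trial of the update of $cl_j$ that has age $i$, where its latest update has age zero. Define

$$Z_j=\beta\sum_{i=0}^{M-1}\frac{q^i}{S_{t(j,i)}}.$$

Then $(1-\eta)w_jZ_j\le F^j\le(1+\eta)w_jZ_j+q^M$. Since $S_t\le N$ and $q^M\le\eta w_0/(2N)\le1/2$, we have $Z_0\ge1/(2N)$. Hence $F^0\le(1+2\eta)w_0Z_0$.

Consider an update of $cl_0$ with age $i<M$ and input $x$. If $x\in X_j$, this trial also updates $cl_j$, with the same denominator. Its age for $cl_j$ is at most $i$, because $X_j\subseteq X_0$. Thus an optimal cover $y$ satisfies $Z_0\le\sum_jy_jZ_j$, and

$$\frac{\gamma_0F^0}{1+2\eta}\le Z_0\le\sum_{j\ge1}y_jZ_j\le\frac{\tau}{1-\eta}\max_{j\ge1}F^j.$$

As $F^0>0$, this gives $\max_{j\ge1}F^j>F^0$.

(b) Linear programming duality for (14) gives a function $z\ge0$ supported on $X_0$ with $z(X_0)>\gamma_0$ and $z(X_j)\le\gamma_j$ for $j\ge1$. Here $z(X)=\sum_{x\in X}z(x)$. Adding a small constant makes $z$ positive on all inputs while preserving

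$$z(X_0)/\gamma_0>\max_{j\ge1}z(X_j)/\gamma_j.\tag{15}$$

For each input $x$, add the rule whose condition is $x$. Start it with the correct prediction and zero error, so that its absolute accuracy is always one. Give it numerosity $\lceil B\mu(x)/z(x)\rceil$. The compared rules contribute at most $R=\sum_jnum_j$ to any denominator. For any $\eta$, a sufficiently large $B$ therefore gives

$$(1-\eta)\frac{z(x_s)}{B\mu(x_s)}\le\frac1{S_s}\le\frac{z(x_s)}{B\mu(x_s)}\tag{16}$$

in each trial $s$ with the given action.

Use these numerosities during the last $J=\lfloor\eta/\beta\rfloor$ trials up to $t$. Before then, give every added rule numerosity $B'$. The earlier trials contribute at most $R/B'$ to each $F^j$. Since $t\ge\beta^{-2}$, the contribution of the initial fitness tends to zero in probability.

By Lemmas 2 and 6, all updates of the compared rules in the last $J$ trials are good with probability tending to one. Each has weight between $(1-\eta)\beta$ and $\beta$ in the fitness. By (16) and the law of large numbers, up to terms tending to zero in probability,

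$$(1-\eta)^3\frac{\eta\,z(X_j)}{B\gamma_j}\le F^j\le(1+\eta)\frac{\eta\,z(X_j)}{B\gamma_j}+\frac R{B'}.$$

Choose $\eta$ small, then $B$ large, and then $B'$ large. These choices fix $N$ independently of $\beta$, and (15) proves the claim. $\square$

For arbitrary overlaps, we obtain a threshold for the mean fitness. Let $\bar F^j$ be the average of the fitness values of $cl_j$ over its updates up to trial $t$.

**Theorem 6:** Let the niches be arbitrary, and take $\gamma_j=\mu_j/w_j$.

(a) If $\tau<\gamma_0$, there is a constant $c$ such that, for $\beta\le c/\ln N$, almost surely $\max_{j\ge1}\bar F^j>\bar F^0$ for all sufficiently large $t$.

(b) Suppose $\tau>\gamma_0$ and each compared condition contains a $\#$. There is a fixed surrounding population for which, for every sufficiently small $\beta$, almost surely $\bar F^0>\max_{j\ge1}\bar F^j$ for all sufficiently large $t$.

**Proof:** Fix $\eta$ and redefine

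$$Z_j=\frac1t\sum_{s\le t:\ cl_j\in\mathcal A_s}\frac1{S_s}.$$

Choose $c$ so that $\beta\le c/\ln N$ implies $\beta\le\zeta$ and $\sqrt2e^{-\zeta^2/\beta}\le\eta\kappa(1)^2/N$. By Lemmas 2 and 6 and the ergodic theorem, the upper limiting fraction of updates that are not good is almost surely at most $\eta\kappa(1)^2/N$.

At every update of $cl_j$, the number $a_s=w_j/S_s$ lies in $[\kappa(1)/N,\,1/\kappa(1)]$. The relative accuracy differs from $a_s$ by at most $\eta a_s$ at a good update, and by at most $1/\kappa(1)$ otherwise. Its average therefore differs from the average $\bar a$ of $a_s$ by at most $(2\eta+o(1))\bar a$.

The number of updates is $(\mu_j+o(1))t$, so $\bar a=(1+o(1))Z_j/\gamma_j$. Identity (11) also holds for (3), with $\kappa'_k$ in place of $\kappa_k$. Hence, almost surely, for all large $t$,

$$(1-3\eta)Z_j\le\gamma_j\bar F^j\le(1+3\eta)Z_j.\tag{17}$$

For (a), every cover satisfies $Z_0\le\sum_jy_jZ_j$, trial by trial. Thus

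$$\frac{\gamma_0\bar F^0}{1+3\eta}\le\frac\tau{1-3\eta}\max_{j\ge1}\bar F^j,$$

and a small $\eta$ gives the claim.

For (b), the constructions of (15) and (16) did not use the inclusion of niches. Keep the population of (16) at all trials. The strong law of large numbers places $Z_j$ between $(1-\eta)z(X_j)/B$ and $z(X_j)/B$, up to $o(1)$. For small $\eta$, (15) and (17) give the claim. $\square$

Parts (a) use only upper estimates for $cl_0$ and lower estimates for its competitors. They remain valid when the compared numerosities vary, provided $num_0$ is an upper bound and the other $num_j$ are lower bounds.

Two special cases of Theorem 6 describe the effect of sharing.

- If the competitors partition $X_0$ and each has $w_j>w_0$, then $\tau<\gamma_0$. One of them obtains a higher mean fitness than $cl_0$, whatever happens to the other rules.
- If there is one competitor and $X_0\not\subseteq X_1$, then $\tau=\infty$. Even an accurate competitor can then be outranked. The pairwise statement of Theorem 1 therefore cannot extend unconditionally to standard XCS.

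### C. NUMERICAL EXPLANATION

Consider Case 1 of [8], where $\phi'_{\max}=0.9$, $\beta=0.319347$, $\epsilon_0=0.163763$ after scaling, $\alpha=0.1$, and $\nu=5$. Here $\ell(\epsilon_0)=10$, $j_0=4$, and $s=12$.

- **Update time.** The averaged model separates accurate rules from rules with $\phi=0.9$ after 11 updates. With random rewards and equal initial values, the failure probability at that time is at least $0.9^{11}>0.31$. Theorem 2 shows that 99% confidence takes between 44 and 56 updates.
- **Limiting fitness.** For $\phi=0.9$, the averaged model gives $0.0623$. Ten consecutive correct classifications force $\kappa_n=1$, so the true value satisfies $F_\infty(0.9)\ge0.9^{10}>0.348$.
- **Sharing.** Split a rule with $\phi=0.5$ into two equally likely halves, with all numerosities equal. If the halves have accuracies $0.6$ and $0.4$, then $w_j/w_0\approx1.23$. For small $\beta$, this guarantees the order of mean fitness by Theorem 6. Theorem 5 requires a ratio above 2 for the current fitness. Accuracies $0.7$ and $0.3$ give $2.39$ and meet this requirement.

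## IV. DISCUSSION

Sugawara and Nakata observed numerically that low-quality rules are expensive to order, and asked whether $\alpha$ and $\nu$ could reduce the cost. We address both points through

$$\theta^*(\delta)=\min_{0<\beta<1}\theta_F(\delta,\beta).$$

We return to (4), with independent reward sequences and $1/2\le\phi_2<\phi_1\le\phi'_{\max}$. Put $\Delta_0=\phi^+-\phi'_{\max}$.

**Lemma 7:** Let $\Delta\le\Delta_0$.

(i) For every $\beta$ and all initial values, $\liminf_nP_{n,n}\ge ce^{-C\Delta^2/\beta}$.

(ii) If $\beta\le1/2$ and $q^n>12L(\Delta+\sqrt\beta)$, then $P_{n,n}\ge1/2$ for some initial values.

**Proof:** (i) Choose a constant $A\ge1$ with $1/(4A^2)+24e^{-A/2}\le c_1^2/4$, and put $\beta_0=\min\{1/2,(\Delta_0/A)^2\}$.

First let $\beta\le\beta_0$. Set

$$\Gamma=\max\{\Delta,A\sqrt\beta\},\qquad\phi_3=\phi_1+\Gamma\le\phi^+,\qquad J=\lceil A/\beta\rceil.$$

For $n\ge J$, let $Q$ be the law obtained by changing the mean of the second rule's last $J$ rewards to $\phi_3$. Under $Q$, its $\tilde p_{n-j}$ has variance at most $\beta/4$. Its mean is within $2\Gamma q^{\max\{J-j,0\}}$ of $\phi_3$. Since $1-\sqrt q\ge\beta/2$,

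$$\sum_j\omega'_jq^{2\max\{J-j,0\}}\le q^{J/2}\sum_j\beta q^{j/2}(1+j\beta)\le6e^{-A/2}.$$

Thus its $W_n$, measured around $\phi_3$, has mean at most $\beta/4+24\Gamma^2e^{-A/2}\le c_1^2\Gamma^2/4$. The same bound holds for the first rule around $\phi_1$. By Markov's inequality and Lemma 5, the event $E$ that the second rule has the higher fitness satisfies $Q(E)\ge1/2$ for all large $n$.

The Kullback–Leibler divergence of $Q$ from the true law is at most

$$H:=J\frac{(\phi_3-\phi_2)^2}{\phi_2(1-\phi_2)}\le C(1+\Delta^2/\beta).$$

The data-processing inequality for the indicator of $E$ gives $Q(E)\ln(1/\Pr[E])\le H+\ln2$. Hence $\Pr[E]\ge e^{-2H}/4$, as required.

Now let $\beta>\beta_0$, and let $J$ be a sufficiently large even constant. If the last $J$ rewards of the first rule alternate, (9) gives $\epsilon_n\ge(1-q^J)/(2-\beta)\ge\epsilon_0$. Its fitness is then at most $1-\beta_0(1-\alpha)$. If the last $J$ rewards of the second rule are all one, (5) and (10), applied from time $n-J$, show that its fitness exceeds this value. Both events occur together with probability at least $(1-\phi'_{\max})^{2J}$.

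(ii) Start the predictions and errors at their stationary values. Take $F_I=0$ for the first rule and $F_I=1$ for the second. By Lemma 2 and Markov's inequality, both rules have $W_n\le\beta$ with probability at least $1/2$. In that case (12), without its last term, gives

$$F_n(\phi_2)-F_n(\phi_1)\ge q^n-3L\Delta-12L\sqrt\beta>0.$$

The initial values are independent of the subsequent rewards, so some deterministic choice also fails with probability at least $1/2$. $\square$

Let $\Psi$ be the upper tail function of the standard normal distribution, and let $z_\delta=\Psi^{-1}(\delta)$.

**Theorem 7:** There are constants $\delta_0,\Delta_1>0$ such that, for $\delta\le\delta_0$ and $\Delta\le\Delta_1$,

$$c\,\frac{\ln(1/\Delta)\ln(1/\delta)}{\Delta^2}\le\theta^*(\delta)\le C\,\frac{\ln(1/\Delta)\ln(1/\delta)}{\Delta^2}.\tag{18}$$

If $\delta\le\delta_0$ and $\phi_2=\phi\in(1/2,\phi'_{\max})$ are fixed and $\Delta\to0$, then

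$$\theta^*(\delta)=\Bigl(\frac{13}{32}+o(1)\Bigr)z_\delta^2\,\phi(1-\phi)\,\frac{\ln(1/\Delta)}{\Delta^2}.\tag{19}$$

**Proof:** The upper bound in (18) is Theorem 4 with $\beta=c_1^2\Delta^2/\ln(3/\delta)$.

For the lower bound, take $\delta_0=\min\{c^2,1/4\}$ with $c$ from Lemma 7(i). Suppose $\theta=\theta_F(\delta,\beta)$ is finite. For small $\Delta$, the two parts of Lemma 7 give, in turn,

$$\beta\le\frac{C\Delta^2}{\ln(1/\delta)}\le\frac12,\qquad q^\theta\le12L(\Delta+\sqrt\beta)\le C\Delta.\tag{20}$$

Since $\ln(1/q)\le2\beta$, the lower bound follows.

For (19), write $\dot\kappa$ for the derivative of $\kappa$. The points $y=e(\phi_i)$ stay away from the jump, so for all $x\in[0,1]$,

$$|\kappa(x)-\kappa(y)-\dot\kappa(y)(x-y)|\le C(x-y)^2.$$

By (6) and (8), $(\epsilon_k-y)^2\le2d_k+18V_k$. Together with (13), this gives

$$\kappa_k=\bar\kappa(\phi_i)+G_i\sum_j\omega_j\xi_{k-j}+O(d_k+V_k),$$

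where $G_i=-(2\phi_i-1)(1+q^{-1})\dot\kappa(e(\phi_i))$. Insert this into (4). Extending the resulting sum to $k\le0$ costs $O(q^n)$, so

$$F_n(\phi_i)=\bar\kappa(\phi_i)+G_i\sum_{j\ge0}\omega''_j(r_{n-j}-\phi_i)+R_i,\qquad\mathbb E|R_i|\le C(\beta+\rho_n),$$

uniformly in the initial values. Here

$$\omega_j''=\sum_{k=0}^j\omega_k'\,\beta q^{j-k}=\frac{\beta^2q^j(j+1)(1+j\beta/2)}{1+q}.$$

As $\beta\to0$, we have $\max_j\omega''_j=O(\beta)$ and

$$\frac1\beta\sum_j(\omega_j'')^2\longrightarrow\frac14\int_0^\infty e^{-2t}(t+t^2/2)^2\,dt=\frac{13}{64}.$$

When $\beta,\Delta\to0$, both $G_i$ tend to $G=-2(2\phi-1)\dot\kappa(\epsilon_\infty(\phi))>0$, and $\bar\kappa(\phi_1)-\bar\kappa(\phi_2)=(G+o(1))\Delta$. Put $\sigma^2=\frac{13}{32}\phi(1-\phi)$.

Consider any sequence of parameters and initial values with $\beta\to0$, $\Delta/\sqrt\beta\to z<\infty$, and $\rho_{n_i}=o(\sqrt\beta)$. By Lindeberg's central limit theorem, the fitness difference divided by $G\sqrt\beta$ tends to a normal variable with mean $z$ and variance $\sigma^2$. Thus

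$$P_{n_1,n_2}\longrightarrow\Psi(z/\sigma).\tag{21}$$

For the upper bound in (19), fix $z>\sigma z_\delta$ and $\eta>0$, and set $\beta=\Delta^2/z^2$. Uniformly for $n\ge(1+\eta)\beta^{-1}\ln(1/\Delta)$, we have $\rho_n=o(\sqrt\beta)$. By (21), these update counts suffice when $\Delta$ is small. Now let $z\downarrow\sigma z_\delta$ and $\eta\downarrow0$.

For the lower bound, (20) shows that an optimal $\beta$ tends to zero. Applying (21) along subsequences with very large update counts forces $\liminf\Delta/\sqrt\beta\ge\sigma z_\delta$. The second part of (20) gives $\theta^*(\delta)\ge(1-o(1))\beta^{-1}\ln(1/\Delta)$, which completes the proof. $\square$

The factor $\phi(1-\phi)$ in (19) confirms that low-quality rules are more expensive to order, but the penalty is bounded. Near $\phi=1/2$, the gap between the limiting errors shrinks to order $\Delta^2$, which might suggest a cost of order $\Delta^{-4}$. The fluctuations in (13) shrink as well, and (18) holds uniformly down to $\phi_2=1/2$.

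The leading term in (19) contains none of $\alpha,\nu,\epsilon_0$. In this regime, changing their fixed values cannot reduce the cost to first order. The factor $\ln(1/\Delta)$ comes from forgetting an unfavorable initial fitness.

## V. CONCLUSION

We analyzed accuracy-based fitness under the random updates that XCS actually performs. With absolute accuracy, the expected and time-averaged fitness eventually order rules correctly for every learning rate. The number of updates needed for a reliable comparison is determined up to an additive constant against an accurate rule when $\epsilon_0\le\beta$, and to leading order between close inaccurate rules. With relative accuracy, a sharp covering condition replaces the pairwise principle and holds under arbitrary changes in the surrounding population.

The analysis assumes independent trials and binary rewards, and it leaves the boundary case $\tau=\gamma_0$ undecided. The converse statements construct admissible populations without claiming that the GA is likely to produce them. How often such populations arise in a run remains open.
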